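# A SHARP BACKTRACKING THRESHOLD FOR THE PROJECTED QUASI-NEWTON METHOD, ON BOXES AND BEYOND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected quasi-Newton method of Kim, Sra, and Dhillon [*SIAM J. Sci. Comput.*, 32, 2010, pp. 3548–3563] handles box constraints with exact active sets, Euclidean projections, and Armijo backtracking. We determine when its convergence theorem holds. Let the scaling matrices have eigenvalues in $[m,M]$, with $\kappa=M/m>1$, and let $\tau$ and $\sigma$ be the Armijo constant and the backtracking factor. Limit points are guaranteed to be stationary if and only if $\sigma>\tau+(1-\tau)(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Otherwise the method can fail on a nonnegative least squares problem in two variables, so the published theorem needs a correction. Adding at most $\frac12\log_2\kappa+O(1)$ bisections to each line search restores convergence for all fixed $\tau,\sigma\in(0,1)$. With a proximal form of the step, both positive results extend to objectives $f+h$ that are bounded below on a Hilbert space. Here $h$ is any closed proper convex function, and $f$ has a uniformly continuous gradient but may be nonconvex. For Lipschitz gradients we obtain a dimension-free $O(\varepsilon^{-2})$ iteration bound, and a linear rate under a Polyak–Łojasiewicz inequality.

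**Key words.** Projected quasi-Newton methods, two-metric projection, Armijo rule, jamming, composite optimization, nonnegative least squares

## 1. Introduction

We study the problem

$$\min_{x\in\mathcal H}\quad F(x)=f(x)+h(x),\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $h$ is closed, proper, and convex, and $f$ is continuously differentiable on an open set containing the closure of $\operatorname{dom}h$. The leading example is *box-constrained* optimization. There $\mathcal H=\mathbb R^n$, and $h$ is the indicator function of $\Omega=[l,u]$, where $l<u$ and bounds may be infinite.

For boxes, Kim, Sra, and Dhillon [8] proposed the projected quasi-Newton (PQN) method. It fixes some of the variables that lie exactly on a bound, scales the remaining gradient by a positive-definite matrix, and backtracks along the projection arc. Their main result [8, Theorem 3.3] concerns a strictly convex $C^2$ function on a compact box. It asserts that all limit points are stationary if the eigenvalues of the scaling matrices stay in an interval $[m,M]\subset(0,\infty)$.

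Methods with exact active sets have long been known to risk *jamming* [13]. Bertsekas [3] avoids it by treating nearly active constraints as active, and Gafni and Bertsekas [7] extend his approach beyond boxes. Such tolerances also appear in the projected-search methods of Ferry, Gill, Wong, and Zhang [5] and in the Newton-CG method of Xie and Wright [16]. Wu and Xie [14] give an $O(\varepsilon^{-3})$ iteration bound for Bertsekas's method and an $O(\varepsilon^{-2})$ bound for a rescaled variant, in a stationarity measure weaker than ours. They also treat the $\ell_1$-norm [14, 15], and they list general composite problems as future work in [14].

Other quasi-Newton methods do converge for general $h$. They solve a scaled proximal subproblem [9], or globalize with a merit function other than $F$ [11, 12, 17]. Their analyses do not cover the PQN iteration.

We correct and strengthen the theorem of [8] without introducing a tolerance. Let $\tau$ be the Armijo constant and $\sigma$ the backtracking factor, and consider the condition

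$$\sigma>\tau+(1-\tau)\rho^2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac Mm.\tag{1.2}$$

Our results are as follows.

1. For $\kappa>1$, condition (1.2) is necessary and sufficient for the unmodified method to have stationary limit points on all problems of [8], for all scaling matrices with eigenvalues in $[m,M]$. With $\sigma=1/2$, for instance, the guarantee fails for every $\kappa\ge34$. If $\tau\le1/2$, then for every $\sigma$ the BFGS and L-BFGS versions can fail even when initialized with the identity.
2. A few bisections at the end of each line search remove the need for (1.2). They require no knowledge of $m$, $M$, or a Lipschitz constant.
3. Both positive results hold for a proximal extension of PQN to (1.1), provided $F$ is bounded below and $\nabla f$ is uniformly continuous. In fact $\operatorname{dist}(-\nabla f(x^k),\partial h(x^k))\to0$, and for Lipschitz gradients we give dimension-free rates. In the setting of [8] we also obtain finite identification of the bounds with nonzero multipliers, a property that [8] regarded as lost.

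The proof rests on one observation: a step that is cut short by the constraints reduces the stationarity residual by a fixed fraction, up to the change in the gradient.

Several ingredients come from earlier work. Scaling only the tangential part of the gradient follows [7]. Deducing identification from a vanishing projected gradient follows Calamai and Moré [4]. Our Lyapunov function has the form of the merit function of Ouyang and Milzarek [11], although we use it only in the analysis.

We describe the algorithms in §2. In §3 we prove convergence and show that (1.2) is sharp. Applications follow in §4, and §5 discusses limitations.

## 2. Algorithms and Theory

We use standard properties of subdifferentials and of the map $\operatorname{prox}_{\lambda h}(y)=\operatorname{argmin}_x\{\lambda h(x)+\frac12\|x-y\|^2\}$; see [2]. The iteration index is omitted when only one iteration is involved.

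### 2.1. Overview of the method

At a point $x$ with $\partial h(x)\neq\emptyset$, define

$$g=\nabla f(x),\qquad w=\mathcal P_{\partial h(x)}(-g),\qquad v=-g-w,\qquad r=\|v\|,\tag{2.1}$$

where $\mathcal P$ denotes orthogonal projection. The point $x$ is stationary exactly when $r=0$. Otherwise, given a direction $d$ and a weight $\beta>0$, we put $D=\langle v,d\rangle$ and search along the arc

$$x(\alpha)=\operatorname{prox}_{\alpha\beta h}\big(x+\alpha d+\alpha\beta w\big),\qquad\alpha>0.\tag{2.2}$$

The direction comes from a self-adjoint positive-definite operator $S$ in one of two ways.

**2.1.1. Proximal quasi-Newton step.** For general $h$ we take $d=Sv$, and we write $\hat v=v$.

**2.1.2. Projected quasi-Newton step.** On a box, the method of [8] uses the index sets

$$\begin{aligned}
I_1&=\{i:\ x_i=l_i,\ g_i>0,\ \text{ or }\ x_i=u_i,\ g_i<0\},\\
I_2&=\{i:\ x_i=l_i,\ [\bar Sg]_i>0,\ \text{ or }\ x_i=u_i,\ [\bar Sg]_i<0\}.
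\end{aligned}$$

Here $\bar S$ is $S$ with the rows and columns in $I_1$ set to zero, so $I_1\cap I_2=\emptyset$. Let $\hat S$ and $\hat v$ be obtained from $S$ and $v$ by zeroing the rows, columns, and entries in $I=I_1\cup I_2$. The direction is $d=-\hat Sg$.

In (2.1) we now have $w_i=-g_i$ on $I_1$ and $w_i=0$ elsewhere, so $d=\hat S\hat v$. On $I_1$, the direction $d$ vanishes and $w$ points out of the box. Hence

$$x(\alpha)=\mathcal P_\Omega\big(x-\alpha\hat Sg\big)\quad\text{for every }\beta>0,\qquad D=g^T\hat Sg.\tag{2.3}$$

Thus (2.2) is exactly the arc of [8]. The algorithm in [8] also resets its scaling when $\hat v=0$. By Lemma 3.1 below, this happens only at stationary points.

### 2.2. Implementation details

**2.2.1. Line search.** Fix $\gamma>0$ and $\tau,\sigma\in(0,1)$. A step $\alpha$ *passes* if

$$F(x)-F(x(\alpha))\ge\tau\alpha D,\tag{2.4}$$

and *fails* otherwise. Put $\nu=\|\hat v\|\,\|d\|/D$. We consider two rules.

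* **Rule A** (the rule of [8]). Return the first step that passes among $\gamma,\gamma\sigma,\gamma\sigma^2,\dots$.
* **Rule B.** Compute $\alpha$ by Rule A, and return it if $\alpha=\gamma$. Otherwise set $\alpha'=\alpha/\sigma$. While $(1-\alpha/\alpha')(1+\nu)>1-\tau$, test the midpoint of $[\alpha,\alpha']$; it replaces $\alpha$ if it passes and $\alpha'$ if it fails. Then return $\alpha$.

**2.2.2. Gradient scaling.** The operators $S^k$ may be chosen in any way that satisfies the following condition.

**ASSUMPTION 1.** *There are constants $0<m\le M<\infty$ such that every $S^k$ has its spectrum in $[m,M]$.*

For the projected step we use this only for the principal submatrix of $S^k$ outside $I_1^k$.

The main examples are BFGS and L-BFGS [10]. With $s=x^{k+1}-x^k$ and $y=\nabla f(x^{k+1})-\nabla f(x^k)$, the BFGS update is

$$S^{k+1}=\Big(\mathrm{Id}-\frac{sy^T}{s^Ty}\Big)S^k\Big(\mathrm{Id}-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{2.5}$$

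L-BFGS applies the updates from a fixed number of recent pairs to $(s^Ty/y^Ty)\,\mathrm{Id}$. Both satisfy the secant equation $S^{k+1}y=s$.

Finally, define the *margin* $\delta$ by

$$\delta=1-\tau-\frac{1-\sigma}{1-\rho^2}\quad\text{for Rule A},\qquad \delta=\frac{1-\tau}2\quad\text{for Rule B}.\tag{2.6}$$

For Rule A, $\delta>0$ is equivalent to (1.2). When $\delta>0$, we allow any weight with

$$\frac{2\|d\|^2}{\delta D}\le\beta\le\frac{2M}\delta.\tag{2.7}$$

Rule B with the smallest such $\beta$ uses no problem constants. By (2.3), the projected step does not depend on $\beta$, and in analyzing it we take $\beta=2M/\delta$.

> **Algorithm 1.** Choose $x^0$ with $\partial h(x^0)\ne\emptyset$. For $k=0,1,\dots$:
>
> 1. Compute $w^k$, $v^k$, and $r_k$ from (2.1). Stop if $r_k=0$.
> 2. Compute $d^k$ by §2.1.1, with $\beta_k$ as in (2.7), or by §2.1.2.
> 3. Find $\alpha_k$ by Rule A or Rule B, and set $x^{k+1}=x^k(\alpha_k)$.

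The method of [8] is Algorithm 1 with the projected step and Rule A.

## 3. Convergence

The proof in [8] infers from $\alpha_k\to0$ that the projection is eventually inactive at the last failed trial step. This does not follow, because the distance to a bound may shrink as fast as $\alpha_k$. We instead measure what such short steps achieve.

**ASSUMPTION 2.** *The value $F_*=\inf F$ is finite. There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$, with $\omega(t)\to0$ as $t\to0$, such that*

$$\|\nabla f(z)-\nabla f(x)\|\le\omega(\|z-x\|)\quad\text{whenever }F(x)\le F(x^0)\text{ and }z\in\operatorname{dom}h.$$

This assumption holds automatically if the initial sublevel set is compact. In Lemmas 3.1–3.4 we suppose that Assumptions 1 and 2 hold, that $\delta>0$, and that $x$ is an iterate with $r>0$.

**LEMMA 3.1 (Directions).** *For both kinds of step,*

$$D\ge mr^2,\qquad\|d\|^2\le MD,\qquad r\|d\|\le\sqrt\kappa\,D,\qquad\frac{1+\nu}2\le\frac1{1-\rho^2}.\tag{3.1}$$

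*Moreover, $\langle v,x(\alpha)-x\rangle=\langle\hat v,x(\alpha)-x\rangle$ for all $\alpha>0$.*

*Proof.* Let $T=S$ for the proximal step. For the projected step, let $T$ be the principal submatrix of $S$ outside $I$, and restrict $d$ and $\hat v$ to those coordinates. In both cases $d=T\hat v$, $D=\langle\hat v,T\hat v\rangle$, and $T$ has its spectrum in $[m,M]$.

The first inequality is immediate for the proximal step. For the projected step we have $\bar Sg=-\bar Sv$, so the definitions of $I_1$ and $I_2$ give $v_i[\bar Sv]_i\le0$ for $i\in I_2$. Therefore

$$\langle v,\bar Sv\rangle\le\langle\hat v,\bar Sv\rangle\le D^{1/2}\langle v,\bar Sv\rangle^{1/2}.$$

Since $v$ vanishes on $I_1$, it follows that $D\ge\langle v,\bar Sv\rangle\ge mr^2$.

The second inequality follows from $T^2\preceq MT$, and the third from the first two.

The fourth is Kantorovich's inequality. From $(T-m\,\mathrm{Id})(M\,\mathrm{Id}-T)\succeq0$ we get

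$$(m+M)D\ge\|d\|^2+mM\|\hat v\|^2\ge2\sqrt{mM}\,\|\hat v\|\,\|d\|.$$

Thus $\nu\le(1+\kappa)/(2\sqrt\kappa)$, and $(1+\nu)/2\le(1+\sqrt\kappa)^2/(4\sqrt\kappa)=1/(1-\rho^2)$.

The last claim holds because the projected step does not move the variables in $I$. □

We next split $d$ into the part that is realized and the part that the proximal map removes:

$$p(\alpha)=\frac{x(\alpha)-x}\alpha,\qquad e(\alpha)=d-p(\alpha).$$

**LEMMA 3.2 (Geometry of the arc).** *Let $\alpha>0$, $p=p(\alpha)$, and $e=e(\alpha)$.*

(a) *We have $w+e/\beta\in\partial h(x(\alpha))$. Both $p$ and $e$ lie in the closed ball with center $d/2$ and radius $\|d\|/2$.*

(b) *The decrease satisfies*

$$\frac{F(x)-F(x(\alpha))}\alpha\ge\langle v,p\rangle-\frac{\delta D}8-\omega(\alpha\|d\|)\,\|d\|.$$

(c) *If $\alpha'>\alpha$ and $\theta=\alpha/\alpha'$, then*

$$\langle v,p(\alpha')\rangle\ge D-\frac{1+\theta}2\langle v,e\rangle-\frac{(1-\theta)(1+\nu)}2D.$$

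*Proof.* The inclusion in (a) is the optimality condition for (2.2). Since $w\in\partial h(x)$, monotonicity of $\partial h$ gives $\langle p,e\rangle\ge0$. As $p+e=d$, this is equivalent to the statement about the ball. In particular, $\|p\|,\|e\|\le\|d\|$.

For (b), add the inequalities

$$\begin{aligned}
f(x(\alpha))-f(x)&\le\alpha\langle g,p\rangle+\alpha\,\omega(\alpha\|d\|)\,\|d\|,\\
h(x(\alpha))-h(x)&\le\alpha\langle w+e/\beta,\,p\rangle.
\end{aligned}$$

Then use $g+w=-v$ and $\langle e,p\rangle/\beta\le\|d\|^2/(4\beta)\le\delta D/8$.

For (c), write $p'=p(\alpha')$. Monotonicity between $x(\alpha)$ and $x(\alpha')$ gives $\langle p-p',\,p'-\theta p\rangle\ge0$, that is,

$$\Big\|p'-\frac{1+\theta}2p\Big\|\le\frac{1-\theta}2\|p\|.$$

Take the inner product with $\hat v$, and use $\|p\|\le\|d\|$ and the last claim of Lemma 3.1. This yields

$$\langle v,p'\rangle\ge\frac{1+\theta}2\big(D-\langle v,e\rangle\big)-\frac{1-\theta}2\nu D,$$

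which is (c). □

**LEMMA 3.3 (Descent).** *Every sufficiently small $\alpha>0$ passes, so both rules terminate. Rule B makes at most $\lceil\log_2(2\sqrt\kappa/(\sigma(1-\tau)))\rceil$ bisections. If either rule returns $\alpha<\gamma$, then there is a failed step $\alpha'$ such that $\theta=\alpha/\alpha'$ satisfies*

$$\sigma\le\theta<1,\qquad\frac{(1-\theta)(1+\nu)}2\le1-\tau-\delta.\tag{3.2}$$

*Proof.* As $\alpha\to0$, we have $x(\alpha)\to x$ while $e(\alpha)$ stays bounded. Let $e_0$ be the weak limit of $e(\alpha_j)$ along some sequence $\alpha_j\to0$. Pass to the limit in the subgradient inequality from Lemma 3.2(a), using lower semicontinuity of $h$. This gives $w+e_0/\beta\in\partial h(x)$. Since $w$ is the projection of $-g$ onto this set, $\langle v,e_0\rangle\le0$. Hence

$$\liminf_{\alpha\to0}\,\langle v,p(\alpha)\rangle\ge D.\tag{3.3}$$

Because $1-\delta/8>\tau$, Lemma 3.2(b) shows that all small steps pass.

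After $j$ bisections we have $1-\alpha/\alpha'\le2^{-j}/\sigma$. Together with $1+\nu\le2\sqrt\kappa$, this gives the count.

For Rule A, (3.2) follows from $\theta=\sigma$, (2.6), and (3.1). For Rule B, it follows from the stopping test. □

By Lemma 3.2(a), $\partial h(x^{k+1})\neq\emptyset$, so the algorithm is well defined. We now come to the central estimate. Put

$$\eta=\frac{\delta^2}{4\kappa}.$$

**LEMMA 3.4 (Short steps reduce the residual).** *Let $\alpha$ be the returned step, let $r_+$ be the residual at $x(\alpha)$, and put $q=\|v-e(\alpha)/\beta\|$. Then*

$$r_+\le q+\omega(\alpha\|d\|),\qquad q\le\tfrac32r,\qquad q^2\le r^2+\frac{\sqrt\kappa\,D}\beta.\tag{3.4}$$

*Call the step short if $\alpha<\gamma$ and $\omega(\alpha\|d\|/\sigma)\,\|d\|\le\delta D/4$. For a short step,*

$$q^2\le r^2-\frac{\delta D}{2\beta}\le(1-\eta)r^2.\tag{3.5}$$

*Proof.* Write $e=e(\alpha)$. By Lemma 3.2(a), $r_+\le\|\nabla f(x(\alpha))+w+e/\beta\|$, which gives the first bound. The second follows from

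$$\frac{\|e\|}\beta\le\frac{\|d\|}\beta\le\frac{\delta D}{2\|d\|}\le\frac r2.$$

Next, expanding the square and using (2.7),

$$q^2\le r^2-\frac{2\langle v,e\rangle}\beta+\frac{\delta D}{2\beta}.\tag{3.6}$$

The ball in Lemma 3.2(a) gives $2\langle v,e\rangle\ge D-r\|d\|\ge(1-\sqrt\kappa)D$. This proves the third bound.

Now suppose that the step is short, and take $\alpha'$ from Lemma 3.3. Since $\alpha'\le\alpha/\sigma$ and $\alpha'$ fails, Lemma 3.2(b) gives

$$\langle v,p(\alpha')\rangle<\big(\tau+\tfrac38\delta\big)D.\tag{3.7}$$

On the other hand, Lemma 3.2(c) and (3.2) give

$$\langle v,p(\alpha')\rangle\ge(\tau+\delta)D-\frac{1+\theta}2\langle v,e\rangle.$$

Hence $\langle v,e\rangle\ge\delta D/2$, and (3.6) yields the first inequality in (3.5). The second follows from $D\ge mr^2$ and $\beta\le2M/\delta$. □

We can now prove the main theorem. We state it for infinite runs, since a finite run ends at a stationary point.

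**THEOREM 3.5 (Convergence).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with Rule B, or with Rule A and parameters that satisfy (1.2).*

(i) *We have $r_k\to0$, and every strong limit point of $\{x^k\}$ is stationary.*

*Suppose in addition that $\omega(t)=Lt$. Put $\underline\beta=\inf_k\beta_k$, which is at least $2m/\delta$, and define*

$$C=\frac1\tau\Big[\sqrt\kappa\Big(\frac{6L}\sigma+\frac2{\gamma\underline\beta}\Big)+\gamma ML^2\Big],\qquad V_k=r_k^2+C\big(F(x^k)-F_*\big).$$

(ii) *We have $V_{k+1}\le V_k-\eta r_k^2$. In particular, at most $V_0/(\eta\varepsilon^2)$ iterates have $r_k\ge\varepsilon$.*

(iii) *If $f$ is convex and each iterate is within distance $R$ of a minimizer, then*

$$F(x^k)-F_*\le\frac{(\sqrt{V_0}+CR)^2}{C\eta k},\qquad k\ge1.$$

(iv) *If the Polyak–Łojasiewicz inequality $r_k^2\ge2\mu(F(x^k)-F_*)$ holds for some $\mu>0$ and all $k$, then*

$$V_k\le\Big(1-\frac{2\mu\eta}{2\mu+C}\Big)^kV_0,$$

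*and $x^k$ converges R-linearly to a minimizer.*

*Proof.* (i) By (2.4), $\sum_k\alpha_kD_k<\infty$. The numbers $t_k=\alpha_k\|d^k\|$ satisfy $t_k^2\le\gamma M\alpha_kD_k$, so $t_k\to0$. Fix $\varepsilon>0$. For all large $k$,

$$\alpha_kD_k<\gamma m\varepsilon^2,\qquad\omega(t_k/\sigma)\le\frac{\eta\varepsilon}4\le\frac{\delta\varepsilon}{4\sqrt\kappa}.$$

Consider such a $k$. If $r_k\ge\varepsilon$, then (3.1) gives $\alpha_k<\gamma$ and $\|d^k\|\le\sqrt\kappa D_k/\varepsilon$, so the step is short. By Lemma 3.4,

$$r_{k+1}\le(1-\eta/2)r_k+\eta\varepsilon/4\le r_k-\eta\varepsilon/4.$$

If $r_k<\varepsilon$, then (3.4) gives $r_{k+1}\le2\varepsilon$. So the residual eventually drops below $\varepsilon$, and afterwards it never exceeds $2\varepsilon$. Thus $r_k\to0$.

If a subsequence of $\{x^k\}$ converges to $\bar x$, then $w^k\to-\nabla f(\bar x)$ along it. The graph of $\partial h$ is closed, so $\bar x$ is stationary.

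(ii) The bound on $\underline\beta$ follows from (2.7) and $\|d\|^2/D\ge D/r^2\ge m$. Consider one iteration. If the step is not short, then either $\alpha=\gamma$ or $L\alpha\|d\|^2/\sigma>\delta D/4$. Using (2.7) in the second case, we get

$$\frac1\beta\le\alpha\Big(\frac1{\gamma\underline\beta}+\frac{2L}\sigma\Big).$$

Since $\eta r^2\le\delta D/(2\beta)\le\sqrt\kappa D/(2\beta)$, the third bound in (3.4) then gives

$$q^2\le(1-\eta)r^2+\frac32\sqrt\kappa\Big(\frac1{\gamma\underline\beta}+\frac{2L}\sigma\Big)\alpha D.$$

By (3.5), this inequality holds for short steps too. Moreover, (3.4) and (3.1) give

$$r_+^2\le q^2+3rL\alpha\|d\|+L^2\alpha^2\|d\|^2\le q^2+\big(3\sqrt\kappa L+\gamma ML^2\big)\alpha D.$$

Combining these two bounds with (2.4), we obtain

$$r_{k+1}^2\le(1-\eta)r_k^2+C\big(F(x^k)-F(x^{k+1})\big).\tag{3.8}$$

This is the claimed inequality, and summing it gives $\eta\sum_kr_k^2\le V_0$.

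(iii) Convexity gives $F(x^k)-F_*\le Rr_k$. As $r_k^2\le V_k\le V_0$, we have $V_k\le(\sqrt{V_0}+CR)r_k$. By (ii),

$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{\eta r_k^2}{V_k^2}\ge\frac\eta{(\sqrt{V_0}+CR)^2}.$$

Sum over $k$ and use $F(x^k)-F_*\le V_k/C$.

(iv) Here $V_k\le(1+C/(2\mu))r_k^2$, and the rate follows from (ii). Since $\|x^{k+1}-x^k\|\le\gamma Mr_k\le\gamma M\sqrt{V_k}$, the iterates converge R-linearly. The limit is a minimizer by lower semicontinuity. □

For example, take Rule B with fixed $\tau$ and $\sigma$, with $\beta_k=2M/\delta$, and with $\gamma M$ of order $1/L$. The count in (ii) is then

$$O\big([\kappa r_0^2+\kappa^{3/2}L(F(x^0)-F_*)]\,\varepsilon^{-2}\big).$$

It involves neither the dimension nor any geometric constant of the constraints.

*Remark (function evaluations).* One may declare a trial step $\alpha'$ failed, without evaluating $f$, whenever (3.7) holds. Theorem 3.5 remains true for this variant: small steps still pass by (3.3), and failure was used only to derive (3.7). If $\omega(t)=Lt$, then by Lemma 3.2(b) every step $\alpha\le\delta/(4LM)$ that survives this screening satisfies (2.4). Each iteration therefore uses a bounded number of evaluations of $f$, and (ii) becomes an $O(\varepsilon^{-2})$ bound on evaluations of $f$ and $\nabla f$.

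**COROLLARY 3.6 (The setting of [8]).** *Let $f$ be $C^2$ and strictly convex on a compact box, with minimizer $x^*$. Under Assumption 1, use the projected step with Rule B, or with Rule A and (1.2). Then $x^k\to x^*$ and $f(x^k)-f(x^*)=O(1/k)$. If $\partial_if(x^*)\ne0$, then $x_i^k=x_i^*$ for all large $k$.*

*Proof.* The gradient is Lipschitz on the box, and $x^*$ is the only stationary point. So the first two claims follow from Theorem 3.5. For $i\notin I_1^k$ we have $|\partial_if(x^k)|\le r_k$, and $r_k\to0$. Hence $\partial_if(x^*)\neq0$ forces $i\in I_1^k$ for all large $k$. Then $x_i^k$ equals the bound selected by the sign of $\partial_if(x^*)$, and so does its limit. □

With Rule B, the scaling may also degenerate slowly.

**COROLLARY 3.7 (Growing condition numbers).** *Let Assumption 2 hold with $\omega(t)=Lt$, and use Rule B with $\beta_k=2M/\delta$. Suppose that $S^k$ has its spectrum in $[m_k,M]$, where $m_k>0$ is nonincreasing. Then $\sum_km_k^{3/2}r_k^2<\infty$. In particular, $\liminf_kr_k=0$ if $\sum_km_k^{3/2}=\infty$.*

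*Proof.* Inequality (3.8) concerns a single iteration, and $\delta$ does not depend on $\kappa$. So it holds with constants $\eta_k$ and $C_k$ computed from $\kappa_k=M/m_k$. Since $C_k$ is nondecreasing,

$$\frac{r_{k+1}^2}{C_{k+1}}\le\frac{r_k^2}{C_k}-\frac{\eta_k}{C_k}r_k^2+F(x^k)-F(x^{k+1}).$$

Now sum over $k$, noting that $\eta_k/C_k$ is at least a positive constant times $m_k^{3/2}$. □

It remains to show that Rule A needs (1.2). We construct runs that approach a bound without ever reaching it. All their iterates are interior, so the fixed set is always empty.

**LEMMA 3.8 (Jamming).** *Let $f(x)=\frac12x^TQx$ on $\mathbb R^2$, with $Q\succ0$. Let $z\in\mathbb R^2$, and put $y=Qz$, $P=y_1z_1$, and $E=y^Tz$. Suppose that*

$$z_1>0,\qquad y_2\ne0,\qquad(1-\sigma)P\ge(1-\tau)E.\tag{3.9}$$

*Start at $x^0=z$, with $S^0y=\lambda z$ for some $\lambda>0$, and let the later matrices satisfy the secant equation. Then there is $l_1\in(0,z_1)$ such that, if the other three bounds are far enough away, the projected step with Rule A converges to a non-stationary point.*

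*Proof.* Note that $E>0$, and hence $P>0$. Let $\mu$ be the smallest eigenvalue of $Q$, and fix $0<\xi<\min\{1,\mu z_1^2/(4P)\}$. Put $\lambda_0=\lambda$, and $\lambda_k=1$ for $k\ge1$. Successively choose integers $j_k\ge0$ so large that the numbers $a_k=\lambda_k\gamma\sigma^{j_k}$ satisfy

$$a_0\le\min\{\tfrac12,1-\tau\},\qquad a_{k+1}\le\xi a_k^2.$$

Define

$$\pi_k=\prod_{j<k}(1-a_j),\qquad\pi_\infty=\lim_k\pi_k>0,\qquad l_1=\pi_\infty z_1,\qquad b_k=1-\frac{\pi_\infty}{\pi_k}.$$

Since $a_{j+1}\le a_j/2$,

$$a_k<b_k\le\sum_{j\ge k}a_j\le a_k+2\xi a_k^2.\tag{3.10}$$

The trial points considered below form a bounded set. We place the other three bounds so that none of these points reaches them.

We show by induction that $x^k=\pi_kz$ and $S^ky=\lambda_kz$. Assume this for $k$. Then $d^k=-\lambda_k\pi_kz$. For a trial step $\alpha$, write $a=\lambda_k\alpha$. The trial point is $x^k-\pi_k\zeta$, where

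$$\zeta=\big(\min\{a,b_k\}z_1,\ az_2\big)^T.$$

After division by $\pi_k^2$, the test (2.4) reads $G(a)\ge0$, with

$$G(a)=\min\{a,b_k\}P+a\big((1-\tau)E-P\big)-\tfrac12\zeta^TQ\zeta.$$

For $a=a_k$ we have $\zeta=a_kz$, so $G(a_k)=a_kE(1-\tau-a_k/2)>0$.

Every earlier trial has $a\ge a_k/\sigma$. By (3.9), $(1-\tau)E-P\le-\sigma P$. Using (3.10), we find

$$G(a)\le(b_k-a_k)P-\tfrac12\mu a_k^2z_1^2\le a_k^2\big(2\xi P-\tfrac12\mu z_1^2\big)<0.$$

So Rule A returns $\gamma\sigma^{j_k}$, and $x^{k+1}=\pi_{k+1}z$. The new secant pair is $-a_k\pi_k(z,y)$, which gives $S^{k+1}y=z$. This completes the induction.

At the limit $\pi_\infty z$, the second variable lies strictly between its bounds, while $\partial_2f=\pi_\infty y_2\ne0$. □

**THEOREM 3.9 (Sharpness).** *Let $\gamma>0$ and $\tau,\sigma\in(0,1)$. In each of the following cases there are a strictly convex quadratic, a compact box in $\mathbb R^2$, and a starting point for which Assumption 1 holds and the projected step with Rule A converges to a non-stationary point.*

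(a) *The numbers $0<m<M$ violate (1.2), and every $S^k$ is the inverse Hessian, whose eigenvalues are $m$ and $M$.*

(b) *We have $\tau\le1/2$ and $S^0=\mathrm{Id}$, and the matrices are generated by BFGS or by L-BFGS with any given positive memory.*

*Proof.* (a) Take

$$Q^{-1}=\frac12\begin{pmatrix}M+m&m-M\\m-M&M+m\end{pmatrix},\qquad y=\begin{pmatrix}\sqrt M+\sqrt m\\\sqrt M-\sqrt m\end{pmatrix}.$$

Then $z=Q^{-1}y=\sqrt{mM}\,(y_1,-y_2)^T$, so $E=(1-\rho^2)P$. The last condition in (3.9) is therefore the negation of (1.2). The constant matrix $Q^{-1}$ satisfies the secant equation, and Lemma 3.8 applies.

(b) For $\varphi\in(0,\pi/4)$, put $t=\tan2\varphi$ and take the orthonormal vectors

$$y=(\cos\varphi,\sin\varphi)^T,\qquad n=(\sin\varphi,-\cos\varphi)^T.$$

Define $Q$ and $z$ by

$$\gamma Qn=n-ty,\qquad\gamma Qy=-tn+(1+t^2)y,\qquad z=\gamma(tn+y).$$

Then $Q\succ0$, $Qz=y$, $E=\gamma$, and $z_1=\gamma\cos\varphi/\cos2\varphi$. Thus $P/E=\cos^2\varphi/\cos2\varphi$, and (3.9) holds for $\varphi$ close to $\pi/4$.

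Start at $x^0=z+\gamma n/t$, where the gradient is $n/t$. The trial step $\gamma$ leads to $z$ and decreases $f$ by $\gamma/(2t^2)$. It passes because $\tau\le1/2$, so $x^1=z$.

The secant equation reads $S^1(y-n/t)=-\gamma n/t$. By symmetry of $S^1$, the vector $S^1y$ is orthogonal to $y-n/t$. So is $z$, and hence $S^1y=\lambda z$. Here $\lambda>0$, because $y^TS^1y>0$ and $y^Tz>0$.

Now apply Lemma 3.8 from iteration 1 onward. Since $x_1^0>z_1>l_1$, the box can be chosen with $x^0$ in its interior, and the first step is unaffected.

All later secant pairs are multiples of $(z,y)$. The update (2.5) is invariant under rescaling of a pair, and it leaves unchanged a matrix that already satisfies the secant equation. So for both BFGS and L-BFGS, the positive-definite matrices $S^k$ are eventually constant. Assumption 1 follows. □

Corollary 3.6 and Theorem 3.9(a) together prove that (1.2) is necessary and sufficient when $\kappa>1$.

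*Remark (the eigenvalue assumption).* In [8], the bounds $[m,M]$ are imposed only on the submatrix outside $I_1\cup I_2$. We need them outside $I_1$, and the weaker condition does not suffice for any parameters. To see this, take

$$f(x)=\tfrac12(x_1-1)^2+\frac{1-\tau}{2\gamma}x_2^2,\qquad\Omega=[0,2]\times[-2,2],\qquad S=\begin{pmatrix}g_2^2/3&g_2/2\\g_2/2&1\end{pmatrix},$$

and start at $(0,1)$. Whenever $x_1=0<x_2$, we have $S\succ0$ and $[Sg]_1=g_2^2/6>0$. So $I_2=\{1\}$, the free submatrix is the scalar $1$, and the step $\gamma$ passes. The iterates $(0,\tau^k)$ converge to the non-stationary point $0$.

## 4. Applications

### 4.1. Nonnegative least squares

Consider minimizing $\frac12\|Ax-b\|^2$ over $x\ge0$, where $A$ has full column rank. The examples of Theorem 3.9 take this form once we drop the upper bounds and translate $l$ to the origin. So Rule A can fail on this problem. With Rule B, no assumption on the matrices is needed.

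**COROLLARY 4.1.** *On this problem, use the projected step and Rule B, with any $\gamma>0$ and $\tau,\sigma\in(0,1)$. Let $S^k$ be generated from $S^0\succ0$ by BFGS or L-BFGS, using the full vectors $s$ and $y$. Then the iterates reach the solution or converge to it R-linearly, and every bound with a nonzero multiplier is identified in finitely many iterations.*

*Proof.* We verify Assumption 1 by a classical argument (compare [6]). Put $Q=A^TA$, $W=Q^{1/2}SQ^{1/2}$, and $c=Q^{1/2}s/\|Q^{1/2}s\|$. Since $y=Qs$, the update (2.5) becomes

$$W_+=(\mathrm{Id}-cc^T)W(\mathrm{Id}-cc^T)+cc^T.$$

Any interval that contains $1$ and the spectrum of $W$ therefore contains the spectrum of $W_+$. For L-BFGS, the initial factor $s^Ty/y^Ty$ lies between the extreme eigenvalues of $Q^{-1}$. So Assumption 1 holds in both cases.

Strong convexity gives the hypothesis of Theorem 3.5(iv) with $\mu=\lambda_{\min}(Q)$. Identification follows as in Corollary 3.6. □

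### 4.2. KL-divergence minimization

Let

$$f(x)=\sum_i\Big(b_i\log\frac{b_i}{[Ax]_i}-b_i+[Ax]_i\Big),\qquad x\ge\epsilon\mathbf 1,$$

where $\epsilon>0$, $b\geq0$, and $A\ge0$ has no zero row or column. The Hessian is bounded on the feasible set, and the sublevel sets are compact. So under Assumption 1 and the line-search hypotheses of Theorem 3.5, parts (i)–(iii) apply. This includes the case where $A$ has fewer rows than columns, in which $f$ is not strictly convex.

### 4.3. Other constraints and regularizers

The proximal step needs one projection onto $\partial h(x)$ and one product with $S$ per iteration, and one Euclidean proximal map per trial step.

For $h=\lambda\|\cdot\|_1$, the vector $-v$ is the pseudo-gradient of Andrew and Gao [1], and (2.2) is a soft-thresholding.

For the positive semidefinite cone, $w=-U[U^TgU]_+U^T$. Here the columns of $U$ form an orthonormal basis of the null space of the iterate, and $[\cdot]_+$ is the positive semidefinite part. Condition (1.2) suffices on this curved set just as it does on a box.

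## 5. Discussion and Future work

The projected quasi-Newton method does not need an active-set tolerance. It is enough for the accepted step and a failed step to be close, relative to the angle between the search direction and the free gradient. Condition (1.2) states exactly when plain backtracking gives a convergence guarantee, and bisection supplies one in the remaining cases.

Our counterexamples use exact arithmetic and a carefully placed bound, so they do not conflict with the good practical performance reported in [8]. We have not run numerical experiments. Our complexity bounds do not control the number of proximal evaluations within a line search, and we do not claim that the factor $\kappa^{3/2}$ is optimal. We also leave open whether a weight $\beta$ satisfying (2.7) is compatible with superlinear convergence on curved constraint sets.
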